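\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\e}{\epsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}

\begin{document}

\title{On the Optimal Erasure Threshold of Linear Codes of Given Rate and Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial coupling raises the belief propagation (BP) threshold of an LDPC ensemble to the MAP threshold of that ensemble. This leaves open whether another code with the same rate and the same number of edges, possibly irregular, structured or full of short cycles, tolerates more noise. We study this question for linear codes on the erasure channel, with vanishing symbol erasure probability as the criterion.

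We prove that the potential function of density evolution gives a lower bound on the equivocation of every linear code, at every length and for every Tanner graph. For integers $3\le\ell<r$, it follows that no sequence of codes with rate $1-\ell/r$ and $\ell$ edges per symbol has a larger MAP threshold than the $(\ell,r)$-regular ensemble. For rate $1/2$ and three edges per bit, the optimal threshold is therefore $0.48815\ldots$ We also give a lower bound on the speed of the decoding wave obtained by coupling an arbitrary Tanner graph. It implies that, at every rate and edge density, the best BP threshold equals the best MAP threshold, and that spatially coupled codes approach it.
\end{abstract}

\section{Introduction}
The cost of an iteration of belief propagation (BP) on a low-density parity-check (LDPC) code is set by the number of edges in its Tanner graph. Spatial coupling, which goes back to Felstr\"om and Zigangirov \cite{FZ}, improves the threshold without adding edges. Kudekar, Richardson and Urbanke showed that it brings the BP threshold up to the area threshold of the underlying ensemble \cite{KRU11,KRU13}. For regular ensembles on the binary erasure channel (BEC), this is the maximum-a-posteriori (MAP) threshold \cite{MMU}. Proofs based on a potential function were given in \cite{Yscalar,Yvector}.

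Decoding of a coupled code proceeds as a wave \cite{KRUwave}. Aref, Schmalen and ten Brink \cite{AST} bounded the speed of this wave and compared two degree distributions of equal rate and equal average degree. The irregular one was faster on most channels, but the regular one overtook it close to its MAP threshold. Could a better design stay ahead there, and go further? More generally, given the rate and the number of edges, what is the worst channel on which any code can be decoded? Threshold saturation does not say, because it compares a coupled code only with its own underlying ensemble.

The known converses are of two kinds. Those valid for all codes descend from Gallager \cite{Gallager,BKLM,SU,WS}. On the BEC, for rate $R$ and average check degree $r$, they give
\begin{equation}\label{eq:gallager}
\e\le(1-R)\bigl(1-(1-\e)^r\bigr),
\end{equation}
which reflects that a check without erased neighbors is of no use. To our knowledge, this is the best published bound for arbitrary codes. For $R=1/2$ and $r=6$ it gives $0.4913$, while the regular ensemble reaches $0.48815$. Sharper bounds come from the area theorem \cite{MMU}, from interpolation \cite{Montanari} and from matchings \cite{BLS,Lelarge}, but they need a random or locally tree-like graph.

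In this paper we remove that restriction for the erasure channel. We show that the potential function bounds the equivocation of every linear code. For integers $3\le\ell<r$, we deduce that the $(\ell,r)$-regular ensemble has the largest MAP threshold among all linear codes of its rate and density, and that every other degree distribution with the same averages is strictly worse. We then bound the decoding speed when an arbitrary code is used as the protograph of a coupled ensemble. This shows that, at any rate and density, the optimal threshold is the same for BP and for MAP decoding.

The proof compares a graph with its universal cover. Comparisons with covers are known for percolation \cite{BS} and for partition functions \cite{Vontobel,Ruozzi,Csikvari}. For partition functions, the weights on the cover are copied from the base graph. In density evolution, by contrast, the copies of a symbol are erased independently. Our main step is to merge these independent erasures into one by a decreasing rearrangement \cite{HLP} in each fiber of the cover.

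\section{Preliminaries}\label{sec:prelim}
We fix notation for codes and for their coupled versions, and then introduce the potential functions.

\subsection{Codes and Tanner Graphs}
Fix a finite field. Let $H$ be an $m\times n$ matrix over it, and consider the code $\ker H$, of rate $1-\operatorname{rank}(H)/n$. The Tanner graph $G$ has an edge $ja$ between variable node $j$ and check node $a$ whenever $H_{aj}\neq0$. We write $\partial S$ for the set of neighbors of $S$, and $|G|$ for the number of edges. The \emph{density} is $\Delta=|G|/n$.

Each symbol is erased independently with probability $\e\in(0,1)$. For the binary field this is the BEC. Let $\mathcal E$ be the erased set and $H_{\mathcal E}$ the corresponding columns. The equivocation per symbol is
\[
h(\e)=\tfrac1n\,\E\dim\ker H_{\mathcal E}.
\]
It is nondecreasing and $1$-Lipschitz in $\e$. The support of a subspace is at least as large as its dimension, so $h(\e)$ is a lower bound on the symbol erasure probability of the MAP decoder.

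The columns in a set $S$ have rank at most $|\partial S|$. Hence
\begin{equation}\label{eq:def}
n\,h(\e)\ \ge\ D_G(\e):=\E\max_{S\subseteq\mathcal E}\bigl(|S|-|\partial S|\bigr).
\end{equation}
This is the bound of the rank by the matching number that is used in \cite{Lelarge}.

\begin{defin}[Optimal thresholds]
For $0<R<1$ and $\Delta>0$, let $\e^{\rm opt}_{\rm MAP}(R,\Delta)$ be the supremum of all $\e$ for which some sequence of matrices, with rate at least $R-o(1)$ and density at most $\Delta+o(1)$, has vanishing symbol erasure probability under MAP decoding. Define $\e^{\rm opt}_{\rm BP}(R,\Delta)$ in the same way for BP decoding. The supremum of the empty set is taken to be zero.
\end{defin}

For vectors $\vx,\vy$ with one entry in $[0,1]$ per edge, put
\[
F(\vy)=\sum_j\prod_{a\in\partial j}y_{ja},\qquad
Q(\vx)=\sum_a\Bigl(\sum_{j\in\partial a}x_{ja}-1+\prod_{j\in\partial a}(1-x_{ja})\Bigr).
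\]
Density evolution (DE) for the protograph $G$ is the recursion $\vy=\nabla Q(\vx)$, $\vx=\e\nabla F(\vy)$. Both gradients have entries in $[0,1]$ that are nondecreasing in every argument.

\subsection{Spatially Coupled Ensemble of a Tanner Graph}
Let $w$ divide $M$. Place $M$ copies of every variable node of $G$ at each position $1,\dots,N$, and $M$ copies of every check node at each position $1,\dots,N+w-1$. Independently for each edge $ja$ and each position, split the copies of $j$ and the copies of $a$ at random into $w$ equal groups, numbered $0,\dots,w-1$. Join group $k$ of $j$ at position $z$ to group $k$ of $a$ at position $z+k$ by a random matching. Give every edge the label $1$. The resulting code has density $\Delta$ and rate at least $1-\frac mn\cdot\frac{N+w-1}{N}$.

As $M\to\infty$, any fixed number of BP iterations is described by DE \cite{MCT}:
\begin{equation}\label{eq:DE}
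\bar\vx^{(t)}_z=\frac1w\sum_{k=0}^{w-1}\vx^{(t)}_{z-k},\qquad
\vy^{(t)}_z=\nabla Q(\bar\vx^{(t)}_z),\qquad
\bar\vy^{(t)}_z=\frac1w\sum_{k=0}^{w-1}\vy^{(t)}_{z+k},\qquad
\vx^{(t+1)}_z=\e\nabla F(\bar\vy^{(t)}_z).
\end{equation}
The last equation applies for $1\le z\le N$, starting from all ones. At other positions $\vx_z^{(t)}=0$. The symbol erasure probability at position $z$ is $P_z^{(t+1)}=\e F(\bar\vy_z^{(t)})/n$.

The solution for $N=\infty$ dominates the solution for every finite $N$. By induction it is nondecreasing in $z$ and nonincreasing in $t$.

\subsection{Potential Functions}
The potential of the $(\ell,r)$-regular ensemble \cite{Yscalar} and its area threshold are
\begin{align*}
U(x;\e)&=\frac{1-(1-x)^r}{r}-x(1-x)^{r-1}-\frac\e\ell\bigl(1-(1-x)^{r-1}\bigr)^\ell,\\
\e^*(\ell,r)&=\sup\{\e:\ U(x;\e)\ge0\text{ for all }x\in[0,1]\}.
\end{align*}
We use these formulas for real $\ell$ and $r$ as well.

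For integers $3\le\ell<r$, the equivocation per bit of the binary regular ensemble tends to $-\ell\min_xU(x;\e)$, and $\e^*(\ell,r)$ is its MAP threshold \cite{MMU,MCT}. If $G$ is $(\ell,r)$-regular, then \eqref{eq:DE} is the usual scalar recursion. For $\e<\e^*(\ell,r)$ and large enough $w$, it converges to zero for every $N$ \cite{KRU11,Yscalar}.

For a general graph we need a potential that is useful away from the fixed points. We include a parameter $\theta\in(0,1]$, to be read as the probability that a check is present. It serves only in the proofs. Given $\vx$, let
\begin{equation}\label{eq:y}
y_{ja}=1-\theta\prod_{i\in\partial a\setminus j}(1-x_{ia}).
\end{equation}
Let $c_a(\vx)$ be the probability that, among independent bits with means $x_{ja}$, $j\in\partial a$, at least two equal $1$.

\begin{defin}[Balanced pairs]
A pair $(\vx,\vp)$ with $\vp\in[0,1]^n$ is $\theta$-\emph{balanced} if $x_{ja}y_{ja}=p_j$ on every edge. Its value is
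\begin{equation}\label{eq:Psi}
\Psi_\theta(\vx,\vp;\e)=\sum_{j:\,p_j>0}p_j\Bigl(1+\ln\frac{\e\prod_{a\in\partial j}y_{ja}}{p_j}\Bigr)-\theta\sum_ac_a(\vx).
\end{equation}
It is a $\theta$-\emph{fixed point} if $x_{ja}=\e\prod_{b\in\partial j\setminus a}y_{jb}$ on every edge and $p_j=\e\prod_{a\in\partial j}y_{ja}$ for every $j$. We omit $\theta$ when $\theta=1$.
\end{defin}

At a fixed point the logarithms vanish. If $G$ is regular and all entries of the fixed point equal $x$, then $\Psi=-n\ell\,U(x;\e)$.

\section{Bounds on the Threshold and on the Speed}\label{sec:bounds}

\subsection{Arbitrary Tanner Graphs}
Density evolution describes large random lifts of $G$, and it need not describe decoding on $G$ itself. Its fixed points nevertheless constrain the code defined by $G$.

\begin{lem}\label{lem:cover}
For every Tanner graph and every $\theta$-fixed point,
\[
D_G(\e)\ge\Psi_\theta(\vx,\vp;\e)-(1-\theta)m .
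\]
\end{lem}
\emph{Proof:} Appendix \ref{app:cover}.

The fixed points of an unknown graph cannot be written down, but balanced pairs can. The next theorem allows us to use them instead.

\begin{thm}[Equivocation bound]\label{thm:var}
For every matrix $H$, every $\e\in(0,1)$ and every balanced pair with all $p_j<1$,
\[
n\,h(\e)\ \ge\ D_G(\e)\ \ge\ \Psi(\vx,\vp;\e).
\]
\end{thm}
\emph{Proof:} Appendix \ref{app:var}.

\subsection{Codes of Given Rate and Density}
If all $p_j$ are equal, then $\Psi$ depends on the graph only through $n$ and the check degrees, and it turns out to be convex in those degrees. This leads to our main result.

\begin{thm}[Optimality of the regular ensemble]\label{thm:main}
Let $3\le\ell<r$ be real numbers. If $H$ has rate at least $1-\ell/r$ and density at most $\ell$, then for every $\e\in(0,1)$,
\begin{equation}\label{eq:main}
h(\e)\ \ge\ -\ell\min_{0\le x\le1}U(x;\e).
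\end{equation}
The right side is positive for $\e>\e^*(\ell,r)$. If the two hypotheses hold up to $o(1)$ along a sequence, then so does \eqref{eq:main}.
\end{thm}
\emph{Proof:} Appendix \ref{app:main}.

Nothing is assumed about length, girth or maximum degree. For integers $\ell$ and $r$, the binary regular ensemble meets \eqref{eq:main} asymptotically at every $\e$. No other degree distribution with the same averages reaches its threshold:

\begin{thm}[Cost of irregularity]\label{thm:stab}
For integers $3\le\ell<r$ there is $\kappa>0$ with the following property. Let $\beta>0$, and consider a sequence of matrices with $m\le(\ell/r+o(1))n$ and density at most $\ell+o(1)$. Suppose that in each of them at least $\beta n$ nodes are variable nodes of degree other than $\ell$ or check nodes of degree other than $r$. If the MAP symbol erasure probability vanishes at $\e$, then
\[
\e\le\e^*(\ell,r)-\kappa\beta .
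\]
\end{thm}
\emph{Proof:} Appendix \ref{app:stab}.

\subsection{Coupling an Arbitrary Code}
Theorem \ref{thm:var} can also be read in the other direction. If a code has small equivocation, then on a slightly better channel its DE has no large fixed point that can stop a decoding wave.

\begin{thm}[Speed]\label{thm:speed}
Let $H$ be any matrix, with density $\Delta$ and equivocation $h$. Let $0<\e'<\e<1$, and run \eqref{eq:DE} with $N=\infty$ at erasure probability $\e'$. Then for every $v>0$,
\begin{equation}\label{eq:speed}
\limsup_{t\to\infty}\ \max_{1\le z\le vt}P_z^{(t)}\ \le\ \frac{h(\e)+\Delta(1+v)/w}{\ln(\e/\e')}.
\end{equation}
\end{thm}
\emph{Proof:} Appendix \ref{app:speed}.

Thus the region in which the erasure probability is at most $P$ advances with speed at least
\[
\frac w\Delta\bigl(P\ln(\e/\e')-h(\e)\bigr)-1,
\]
whenever this number is positive. The bound resembles the lower bound for scalar systems in \cite{KRUwave}. Here the number of fixed points is unrestricted, and the MAP performance of the single code $\ker H$ takes the place of the energy gap.

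\begin{thm}[Optimal thresholds]\label{thm:opt}
For all $0<R<1$ and $\Delta>0$,
\[
\e^{\rm opt}_{\rm BP}(R,\Delta)=\e^{\rm opt}_{\rm MAP}(R,\Delta),
\]
and every smaller erasure probability is achieved by spatially coupled codes under BP. If $R=1-\ell/r$ and $\Delta=\ell$ with integers $3\le\ell<r$, the common value is $\e^*(\ell,r)$.
\end{thm}
\emph{Proof:} Appendix \ref{app:opt}.

\section{Numerical Examples}
Table \ref{tab} compares the optimal threshold with the earlier converse \eqref{eq:gallager} and with the Shannon limit. The entries in the third column are the familiar MAP thresholds of regular ensembles. By Theorem \ref{thm:opt}, no sequence of linear codes with the given rate and density exceeds them.

\begin{table}[h]
\centering
\caption{Optimal erasure threshold at rate $1-\ell/r$ and density $\ell$.}\label{tab}
\begin{tabular}{ccccc}\toprule
$(\ell,r)$&rate&optimal threshold&bound \eqref{eq:gallager}&Shannon limit\\\midrule
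$(3,4)$&$1/4$&0.7460&0.7469&0.75\\
$(3,5)$&$2/5$&0.5910&0.5933&0.60\\
$(3,6)$&$1/2$&0.4882&0.4913&0.50\\
$(4,8)$&$1/2$&0.4977&0.4980&0.50\\\bottomrule
\end{tabular}
\end{table}

The comparison in \cite{AST} is between the $(4,8)$-regular ensemble and an ensemble with check degree $8$ and variable degrees $3$ and $23$, of mean $4$. Theorem \ref{thm:stab} applies to the latter with $\beta=1$. So there is an interval just below $\e^*(4,8)$ on which no sequence of codes with these degrees can be decoded, however the graphs are wired or coupled. At each point of that interval the regular coupled ensemble succeeds once $w$ is large. The same holds for every other irregular distribution with these averages.

\section{Conclusion}
On the erasure channel, the potential function bounds the equivocation of every linear code. This determines the optimal threshold at the rate and density of each regular ensemble with variable degree at least three. It also shows that spatial coupling with BP decoding approaches the optimal threshold at every rate and density. When $\ell$ or $r$ is not an integer, Theorem \ref{thm:main} remains valid, but we do not claim that it is tight. The argument depends on \eqref{eq:def}, and we make no claim for channels with errors.

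\appendices

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
Both sides add over connected components, so assume that $G$ is connected. Let $\pi:T\to G$ be its universal cover. Thus $T$ is a tree, and $\pi$ maps the edges at each node bijectively onto the edges at its image. The group $\Gamma$ of automorphisms $\gamma$ of $T$ with $\pi\circ\gamma=\pi$ acts transitively on each fiber of $\pi$.

\emph{Step 1: a random set on the tree.} We build a recursive tree process, in the sense of \cite{AB}. Variable nodes $u$ carry marks $J_u$ and check nodes $b$ carry marks $K_b$. Each edge carries a message $X_{ub}$ toward $b$ and a message $Y_{ub}$ toward $u$. All of these lie in $\{0,1\}$ and are to satisfy
\begin{equation}\label{eq:rec}
X_{ub}=J_u\prod_{b'\in\partial u\setminus b}Y_{ub'},\qquad
Y_{ub}=1-K_b\prod_{u'\in\partial b\setminus u}(1-X_{u'b}).
\end{equation}

Let $A$ be a finite connected set of nodes. Take the marks in $A$ and the messages entering $A$ to be independent, with means $\e$ for $J_u$, $\theta$ for $K_b$, $x_{\pi(ub)}$ for $X_{ub}$ and $y_{\pi(ub)}$ for $Y_{ub}$. Since $A$ is a finite tree, \eqref{eq:rec} determines all other messages on the edges that touch $A$.

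If a neighboring node is added to $A$, the message it sends into $A$ is computed from new independent variables. By the fixed point equations it has the prescribed mean. These laws are therefore consistent, and Kolmogorov's theorem extends them to all of $T$. The resulting law is $\Gamma$-invariant, and the $J_u$ are i.i.d.

Let $S=\{u:J_u\prod_{b\in\partial u}Y_{ub}=1\}$. If $b$ has a neighbor $u\in S$, then $X_{ub}=Y_{ub}=1$. In that case either $K_b=0$, or at least two messages entering $b$ equal $1$. Hence
\begin{equation}\label{eq:means}
\PP(u\in S)=p_{\pi(u)},\qquad \PP(b\in\partial S)\le1-\theta+\theta c_{\pi(b)}(\vx).
\end{equation}
Condition on the erasure marks $J=(J_u)_u$, and put
\[
g_u(J)=\PP(u\in S\mid J),\qquad f_b(J)=\PP(b\in\partial S\mid J).
\]
Almost surely,
\begin{equation}\label{eq:order}
0\le g_u\le J_u,\qquad g_u\le f_b\le1\quad\text{for every edge }ub.
\end{equation}
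By invariance, $g_{\gamma u}(J)=g_u(J\circ\gamma)$ and $f_{\gamma b}(J)=f_b(J\circ\gamma)$ almost surely, for each $\gamma\in\Gamma$.

\emph{Step 2: rearrangement.} Group the marks by fiber. Then $J=(\omega_1,\dots,\omega_n)$, where the $\omega_j\in\{0,1\}^{\pi^{-1}(j)}$ are independent, with laws $\mu_j$. For a measurable function $f$ with values in $[0,1]$, let $\mathcal R_j$ replace the argument $\omega_j$ by an argument $s_j\in(0,1)$:
\[
(\mathcal R_jf)(\dots,s_j,\dots)=\int_0^1\one\Bigl\{\mu_j\{\omega_j:f(\dots,\omega_j,\dots)>\tau\}>s_j\Bigr\}\,d\tau .
\]
Give $s_j$ the uniform law. The formula and Fubini's theorem show the following.
\begin{itemize}
\item[i)] $\mathcal R_j$ preserves measurability, expectations and almost sure inequalities.
\item[ii)] $\mathcal R_jf$ is unchanged if a $\mu_j$-preserving bijection is first applied to $\omega_j$. Also, $\mathcal R_j$ commutes with substitutions in the other arguments.
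\item[iii)] $\mathcal R_jf=f$ if $f$ does not depend on $\omega_j$, and $\mathcal R_jJ_u=\one\{s_j<\e\}$ if $\pi(u)=j$.
\end{itemize}

Let $\mathcal R=\mathcal R_n\cdots\mathcal R_1$. Each $\gamma\in\Gamma$ permutes the coordinates inside each $\omega_j$, and so preserves each $\mu_j$. By ii), $\mathcal Rg_{\gamma u}=\mathcal Rg_u$ and $\mathcal Rf_{\gamma b}=\mathcal Rf_b$ almost surely. As $\Gamma$ is transitive on fibers, the functions
\[
\hat g_j=\mathcal Rg_u\quad(\pi(u)=j),\qquad \hat f_a=\mathcal Rf_b\quad(\pi(b)=a)
\]
on $(0,1)^n$ do not depend on the choice of $u$ and $b$. Every edge of $G$ lifts to an edge of $T$. So \eqref{eq:order}, i) and iii) give, almost surely,
\[
\hat g_j\le\one\{s_j<\e\},\qquad \hat g_j\le\hat f_a\quad\text{for every edge }ja .
\]

\emph{Step 3: back to sets.} The set $\mathcal E=\{j:s_j<\e\}$ has the law of the erased set of $G$. For $\tau\in(0,1)$ let $S_\tau=\{j:\hat g_j>\tau\}$. Then $S_\tau\subseteq\mathcal E$ and $\partial S_\tau\subseteq\{a:\hat f_a>\tau\}$. Therefore
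\[
\max_{S'\subseteq\mathcal E}\bigl(|S'|-|\partial S'|\bigr)\ge\int_0^1\bigl(|S_\tau|-|\partial S_\tau|\bigr)\,d\tau\ge\sum_j\hat g_j-\sum_a\hat f_a .
\]
Taking expectations and using i) and \eqref{eq:means}, we obtain
\[
D_G(\e)\ge\sum_jp_j-\theta\sum_ac_a(\vx)-(1-\theta)m,
\]
which is the claim. \qed

\section{Proof of Theorem \ref{thm:var}}\label{app:var}
We show that for $\theta<1$ the value $\Psi_\theta$ is maximized at a fixed point. This parallels the relation between BP fixed points and the Bethe free energy \cite{YFW}. The work lies in excluding the boundary.

\emph{Three identities.} Consider one check node and drop the index $a$ from its edges. The map $(x_j)_j\mapsto(x_jy_j)_j$ has the Jacobian
\[
\mathcal J_{kk}=y_k,\qquad \mathcal J_{jk}=\theta x_j\prod_{i\ne j,k}(1-x_i)\quad(j\ne k).
\]
Think of independent bits with means $x_i$, $i\ne k$. The off-diagonal entries of column $k$ sum to $\theta\,\PP(\text{exactly one bit is }1)$, whereas $y_k=1-\theta+\theta\,\PP(\text{at least one bit is }1)$. So $\mathcal J$ is diagonally dominant by columns, and strictly so if $\theta<1$. In the strict case its principal minors are positive. Hence it is invertible, and $(\mathcal J^{-1})_{jj}>0$.

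Next let $Q_a^\theta(\vx)=\sum_jx_j-\theta\bigl(1-\prod_j(1-x_j)\bigr)$. Then
\begin{equation}\label{eq:cQ}
\frac{\partial Q_a^\theta}{\partial x_j}=y_j,\qquad \theta c_a=\sum_jx_jy_j-Q_a^\theta .
\end{equation}
It follows that $\theta\,dc_a=\sum_jx_j\,dy_j$. In the differential of \eqref{eq:Psi}, this cancels the terms $p_j\,dy_{ja}/y_{ja}$. Thus, along a smooth curve of $\theta$-balanced pairs on which only one entry $p_j>0$ of $\vp$ varies,
\begin{equation}\label{eq:grad}
\frac{d\Psi_\theta}{dp_j}=\ln\frac{\e\prod_{a\in\partial j}y_{ja}}{p_j}.
\end{equation}

Finally, suppose that all $p_j>0$. Substituting $y_{ja}=p_j/x_{ja}$ and \eqref{eq:cQ} into \eqref{eq:Psi} gives
\begin{equation}\label{eq:sep}
\Psi_\theta=\sum_j\Bigl[p_j\ln\e+(|\partial j|-1)(p_j\ln p_j-p_j)\Bigr]+\sum_a\Bigl[Q^\theta_a(\vx)-\sum_{j\in\partial a}p_j\ln x_{ja}\Bigr].
\end{equation}

\emph{Step 1: $\theta<1$.} Fix $\bar p\in(\e,1)$. The $\theta$-balanced pairs with all $p_j\le\bar p$ form a nonempty compact set. Since $y_{ja}\ge1-\theta$, the function $\Psi_\theta$ is continuous on it. Let $(\vx,\vp)$ be a maximizer.

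By the inverse function theorem, we may change one entry $p_j$ slightly, keep the others fixed, and restore the balance equations at each check in $\partial j$. The new entries $x_{ia}=p_i/y_{ia}$ are nonnegative as long as $p_j\ge0$. So only the constraints $x_{ia}\le1$ and $0\le p_j\le\bar p$ need attention.

Call $j$ \emph{tight} if $p_j=\bar p$, or if $x_{ja}=1$ for some $a$. Suppose that tight nodes exist, and take one with the largest $p_j$. Then \eqref{eq:grad} is negative. Indeed, either $p_j=\bar p>\e$, or $p_j=y_{ja}>\e\prod_by_{jb}$.

No check $a\in\partial j$ has $x_{ia}=1$ with $i\ne j$. Otherwise $y_{ja}=1$, so that $x_{ja}=p_j<1$ and
\[
p_i=y_{ia}\ge1-\theta(1-p_j)>p_j,
\]
although $i$ is tight. Now decrease $p_j$ slightly. Each $x_{ja}$ decreases because $(\mathcal J^{-1})_{jj}>0$, and the other entries that change stay below $1$. The pair remains feasible and $\Psi_\theta$ increases, a contradiction.

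So no node is tight. Every $p_j$ can then be increased, and it can be decreased if it is positive. The value $p_j=0$ is impossible, because \eqref{eq:grad} is positive for small $p_j$. Hence \eqref{eq:grad} vanishes for every $j$, and the maximizer is a $\theta$-fixed point. Lemma \ref{lem:cover} applies to it. Since $\bar p$ was arbitrary,
\begin{equation}\label{eq:theta}
D_G(\e)\ge\Psi_\theta(\vx,\vp;\e)-(1-\theta)m
\end{equation}
for every $\theta$-balanced pair with all $p_j<1$.

\emph{Step 2: $\theta=1$.} Let $(\vx,\vp)$ be as in the theorem. If a check has a neighbor with $p_i>0$, then its neighbors with $p_j=0$ have $y_{ja}>0$, and so $x_{ja}=0$. If it has no such neighbor, then $c_a=0$. Deleting the variable nodes with $p_j=0$ therefore preserves balance and $\Psi$, and it does not increase $D_G$. So assume that $0<p_j<1$ for all $j$.

Consider one check, with independent bits of means $x_i$. The event that bit $i$ and at least one other bit equal $1$ is increasing and has probability $p_i$. The event for $j$ is contained in the union of the events for $i\ne j$. Harris's inequality \cite{Harris}, which says that decreasing events of independent bits are positively correlated, gives
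\begin{equation}\label{eq:harris}
1-p_j\ge\prod_{i\ne j}(1-p_i).
\end{equation}

For $\theta<1$, let $\boldsymbol\xi$ minimize $Q_a^\theta(\boldsymbol\xi)-\sum_jp_j\ln\xi_j$ over $(0,1]^{\partial a}$. A minimizer exists, since the function tends to infinity as any $\xi_j\to0$. With $y_j(\boldsymbol\xi)$ given by \eqref{eq:y}, it satisfies $\xi_jy_j(\boldsymbol\xi)\le p_j$, with equality if $\xi_j<1$.

Suppose that $\xi_j=1$. For $i\neq j$ we then have $y_i(\boldsymbol\xi)=1$, hence $\xi_i\le p_i<1$, hence $\xi_i=p_i$. This gives $p_j\ge1-\theta\prod_{i\ne j}(1-p_i)$, contradicting \eqref{eq:harris}. So all $\xi_j<1$, and the minimizers at all the checks form a $\theta$-balanced pair $(\boldsymbol\xi,\vp)$.

In the coordinates $\ln x_j$, the Hessian of $Q^1_a$ is $(\mathcal J_{jk}x_k)_{j,k}$. It is symmetric and diagonally dominant, hence positive semidefinite. The given $\vx$ is a stationary point of $Q_a^1(\vx)-\sum_jp_j\ln x_j$, and is therefore a minimizer. Since $Q_a^\theta\ge Q_a^1$, formula \eqref{eq:sep} yields $\Psi_\theta(\boldsymbol\xi,\vp;\e)\ge\Psi(\vx,\vp;\e)$. Apply \eqref{eq:theta} to $(\boldsymbol\xi,\vp)$ and let $\theta\to1$. \qed

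\section{Proof of Theorem \ref{thm:main}}\label{app:main}
If $0$ is the only minimizer of $U(\cdot;\e)$, there is nothing to prove. Let $x>0$ be a minimizer. The derivative
\[
U'(\xi;\e)=(r-1)(1-\xi)^{r-2}\Bigl(\xi-\e\bigl(1-(1-\xi)^{r-1}\bigr)^{\ell-1}\Bigr)
\]
is positive on $(\e,1)$, so $x\le\e$. Put
\[
q=(1-x)^{r-1},\qquad y=1-q,\qquad p=xy,\qquad \alpha=p\Bigl(1+\ln\frac\e p\Bigr),\qquad\sigma=\frac{(r-1)xq}{(1-x)y}.
\]
The conditions $U'(x;\e)=0$ and $U''(x;\e)\ge0$ read
\begin{equation}\label{eq:min}
x=\e y^{\ell-1},\qquad(\ell-1)\sigma\le1 .
\end{equation}

\emph{Step 1: a balanced pair.} For real $k\ge2$, let $x_k$ be the unique solution in $(0,1)$ of $\xi(1-(1-\xi)^{k-1})=p$. The left side lies between $\xi^2$ and $\xi$, so $p\le x_k\le\sqrt p$. Also $x_r=x$. Let $\varphi(\xi)=\xi-p-p\ln(\xi/p)\ge0$. Differentiation shows that
\[
W(k):=\min_{0<\xi\le1}\bigl[k\varphi(\xi)+(1-\xi)^k\bigr]
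\]
is attained at $x_k$.

Suppose that all checks have degree at least $2$. Set $p_j=p$ for all $j$, and put $x_k$ on every edge of every check of degree $k$. This pair is balanced. Such a check has $c_a=1-(1-x_k)^k-k(x_k-p)$, and its edges have $y_{ja}=p/x_k$. Theorem \ref{thm:var} gives
\begin{equation}\label{eq:homog}
D_G(\e)\ge\Psi=\alpha n+\sum_a\bigl(W(|\partial a|)-1\bigr).
\end{equation}

\emph{Step 2: convexity.} Write $\xi=1-e^{-u}$ and $\tilde\varphi(u)=\varphi(\xi)$. Then $\tilde\varphi''(u)=(1-\xi)(p/\xi^2-1)$. This is nonnegative on the interval $I$ of values of $u$ for which $p\le\xi\le\sqrt p$. We have
\[
W(k)=\min_{s:\,s/k\in I}\bigl[k\,\tilde\varphi(s/k)+e^{-s}\bigr].
\]
The first term is the perspective of a convex function. So the bracket is jointly convex in $(k,s)$ on a convex set, and $W$ is convex on $[2,\infty)$.

By the implicit function theorem, $W$ is real analytic on $(2,\infty)$. Also $0<W(k)\le(1-p)^k$, so $W$ is affine on no interval. It is therefore strictly convex and strictly decreasing. Its tangent at $r$ gives
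\begin{equation}\label{eq:tangent}
W(k)\ge A-Bk\qquad(k\ge2),
\end{equation}
where
\[
B=-\varphi(x)-(1-x)^r\ln(1-x)>0,\qquad A=(1-x)^r\bigl(1-r\ln(1-x)\bigr)<1 .
\]

\emph{Step 3: checks of degree below two.} From the definitions and \eqref{eq:min},
\[
\alpha+\varphi(x)=x-(\ell-1)xy\ln y,\qquad A-B=\varphi(x)+(1-x)q(1-\ln q).
\]
Using $-y\ln y\le q$ and $-\ln q\le(r-1)x/(1-x)$, we obtain
\begin{equation}\label{eq:degone}
\frac{1-\alpha-A+B}{1-x}=y+q\ln q+\frac{(\ell-1)xy\ln y}{1-x}
\ge y\Bigl(1-\sigma-\frac{(\ell-1)\sigma}{r-1}\Bigr)
\ge y\Bigl(1-\frac1{\ell-1}-\frac1{r-1}\Bigr)>0 .
\end{equation}

For a Tanner graph with $n$ variable nodes and $m$ checks, define
\[
\Lambda(G)=\alpha n-(1-A)m-B|G| .
\]
Prune $G$ by repeating the following operations as long as possible.
\begin{itemize}
\item Delete a check of degree $0$. This raises $\Lambda$ by $1-A>0$.
\item Delete a check of degree $1$ together with its neighbor. If that neighbor has degree $d$, this raises $\Lambda$ by $(1-\alpha-A+B)+B(d-1)>0$.
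\end{itemize}
The surviving variable nodes keep their neighborhoods, so neither operation increases $D_G$. The final graph $G'$ satisfies \eqref{eq:homog}. By \eqref{eq:tangent},
\begin{equation}\label{eq:linear}
D_G(\e)\ge D_{G'}(\e)\ge\Lambda(G')\ge\Lambda(G).
\end{equation}

\emph{Step 4: conclusion.} Keep only a basis among the rows of $H$. This preserves the code and does not increase the density. Now $m\le n\ell/r$ and $|G|\le n\ell$, so
\begin{equation}\label{eq:last}
\frac{\Lambda(G)}n\ge\alpha+\frac\ell r(A-Br-1)=\alpha+\frac\ell r\bigl(W(r)-1\bigr)
=p-\frac\ell r\bigl(1-(1-x)^r-rxq\bigr)=-\ell\,U(x;\e).
\end{equation}
Here we used $p=\e y^\ell$. The constants $\alpha$, $A$ and $B$ do not depend on $G$, so errors $o(1)$ in the hypotheses cause an error $o(1)$ in \eqref{eq:last}. The theorem follows from \eqref{eq:def} and \eqref{eq:linear}. \qed

\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}
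Write $\e^*=\e^*(\ell,r)$. The formula for $U'$ shows that $\e^*>0$, and $U(1;1)<0$ shows that $\e^*<1$. For $\e>\e^*$, a minimizer of $U$ is nonzero and satisfies $x\le((r-1)x)^{\ell-1}$ by \eqref{eq:min}. Since $\ell\geq3$, it is bounded away from zero. Letting $\e$ decrease to $\e^*$, we find a minimizer $x>0$ with $U(x;\e^*)=0$.

We repeat Appendix \ref{app:main} at $\e^*$ with this $x$ and without discarding dependent rows. The hypotheses and \eqref{eq:last} give $\Lambda(G)\ge-o(n)$. We collect three gains over this bound. The positive constants $\kappa_i$ depend only on $\ell$ and $r$.

First, let $\nu_1$ be the total number of checks and edges deleted in pruning. Step 3 gives $\Lambda(G')\ge\Lambda(G)+\kappa_1\nu_1$.

Second, let $\nu_2$ be the number of edges of $G'$ at checks of degree other than $r$. For integers $k\ge2$ with $k\ne r$, the ratio $(W(k)-A+Bk)/k$ is positive, and it tends to $B$ as $k\to\infty$. So the value \eqref{eq:homog} for $G'$ is at least $\Lambda(G')+\kappa_2\nu_2$.

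Third, let $\nu_3$ be the number of variable nodes of $G'$ that have degree below $\ell$ and whose checks all have degree $r$. Greedily choose at least $\nu_3/(\ell r)$ of them, no two sharing a check. At each of their checks the Jacobian $\mathcal J$ is strictly dominant even for $\theta=1$, because $r\ge3$ and $0<x<1$. We can therefore raise $p_j$ at the chosen nodes by a small constant and restore the balance.

For a chosen node of degree $d$, the derivative \eqref{eq:grad} starts at $(d-\ell)\ln y>0$. By \eqref{eq:sep}, the gains of different chosen nodes add, and each gain depends only on $d\in\{0,\dots,\ell-1\}$. So $\Psi$ increases by at least $\kappa_3\nu_3$. Theorem \ref{thm:var} now gives
\[
n\,h(\e^*)\ge\kappa_1\nu_1+\kappa_2\nu_2+\kappa_3\nu_3-o(n).
\]

Put $\nu=\nu_1+\nu_2+\nu_3$. A check of $G$ of degree other than $r$ is deleted, or loses an edge, or has degree other than $r$ in $G'$. So there are at most $\nu$ such checks. A variable node of degree below $\ell$ is deleted together with a check, or meets an edge counted by $\nu_2$, or is counted by $\nu_3$. So there are at most $\nu$ such nodes. Since $|G|\le(\ell+o(1))n$, at most $\ell\nu+o(n)$ variable nodes have degree above $\ell$.

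Thus $\beta n\le(\ell+2)\nu+o(n)$, and $h(\e^*)\ge\kappa\beta-o(1)$ with $\kappa=\min_i\kappa_i/(\ell+2)$. As $h$ is nondecreasing and $1$-Lipschitz, $h(\e)\to0$ forces $\e\le\e^*-\kappa\beta$. \qed

\section{Proof of Theorem \ref{thm:speed}}\label{app:speed}
We use a discrete vector form of the spatial integration in \cite{KRUwave}; see also the shift argument in \cite{Yvector}. Fix $t$, omit it from the notation, and write $\vx_z^+=\vx_z^{(t+1)}$. The profiles and the gradients are monotone, so for $z\ge1$,
\begin{align*}
Q(\bar\vx_z)-Q(\bar\vx_{z-1})&\ge\tfrac1w\langle\vy_{z-1},\vx_z-\vx_{z-w}\rangle,\\
\e'F(\bar\vy_{z+1})-\e'F(\bar\vy_z)&\ge\tfrac1w\langle\vx_z^+,\vy_{z+w}-\vy_z\rangle
\ge\tfrac1w\langle\vx_z,\vy_{z+w}-\vy_z\rangle-\tfrac1w\|\vx_z-\vx_z^+\|_1 .
\end{align*}
Sum over $1\le z\le Z$, where $Z\ge w$. Apart from the factor $1/w$, the inner products add up to
\[
-\sum_{z=1}^{Z}\langle\vx_z,\vy_z-\vy_{z-1}\rangle+\sum_{z=1}^{Z-w}\langle\vx_z,\vy_{z+w}-\vy_{z+w-1}\rangle+\sum_{z=Z-w+1}^{Z}\langle\vx_z,\vy_{z+w}\rangle .
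\]
These three terms are at least $-|G|$, $0$ and $w\langle\bar\vx_Z,\vy_Z\rangle$, respectively. Since $Q(0)=0$ and $F\ge0$,
\begin{equation}\label{eq:spatial}
Q(\bar\vx_Z)+\e'F(\bar\vy_{Z+1})-\langle\bar\vx_Z,\vy_Z\rangle\ge-\frac1w\Bigl(|G|+\sum_{z=1}^Z\|\vx_z-\vx_z^+\|_1\Bigr).
\end{equation}

Let $T$ be large, and put $Z_1=\lfloor vT\rfloor$ and $Z_2=Z_1+\lfloor\sqrt T\rfloor$. Over all iterations, each entry of $\vx_z$ decreases by at most $1$. So some $t<T$ satisfies
\[
\sum_{z=1}^{Z_2}\|\vx_z-\vx_z^+\|_1\le|G|Z_2/T=|G|(v+o(1)).
\]
Fix this $t$. Monotonicity in $z$ gives $\sum_z\|\vx_{z+w}-\vx_{z-w}\|_1\le2w|G|$. Hence some $Z\in[Z_1,Z_2]$ satisfies
\[
\|\vx_Z-\vx_Z^+\|_1+\|\vx_{Z+w}-\vx_{Z-w}\|_1=O(T^{-1/2}).
\]

Let $T\to\infty$ along a sequence that realizes the upper limit in \eqref{eq:speed} and on which $\vx_Z$ converges, say to $\vx^*$. All $\vx_z$ with $|z-Z|\le w$ have the same limit, and so does $\vx_Z^+$. Thus $\vx^*$ is a fixed point at $\e'$, with $\vy^*=\nabla Q(\vx^*)$ and $p_j=\e'\prod_ay^*_{ja}<1$. By \eqref{eq:cQ} and \eqref{eq:spatial},
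\[
\sum_jp_j-\sum_ac_a(\vx^*)=\e'F(\vy^*)+Q(\vx^*)-\langle\vx^*,\vy^*\rangle\ge-|G|(1+v)/w .
\]

Balance does not involve the channel, so we may apply Theorem \ref{thm:var} to $(\vx^*,\vp)$ at $\e$. This gives
\[
n\,h(\e)\ge\ln(\e/\e')\sum_jp_j-|G|(1+v)/w .
\]
Finally, for $z\le vT$ we have $P_z^{(T)}\le P_Z^{(t+1)}$, and the right side tends to $\frac1n\sum_jp_j$. This proves \eqref{eq:speed}. \qed

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}
Clearly $\e^{\rm opt}_{\rm BP}\le\e^{\rm opt}_{\rm MAP}$. Let $H_k$ be an admissible sequence whose MAP erasure probability vanishes at $\e$, and let $\e'<\e$. We may assume that each $H_k$ has independent rows. The equivocations $h_k(\e)$ tend to zero.

Couple the graph of $H_k$ with $w=k$ and $N=k^2$. The density is unchanged, and the rate is at least $R-o(1)$. Apply Theorem \ref{thm:speed} with $v=1$. The right side of \eqref{eq:speed} tends to zero with $k$. For each $k$, take the number of iterations large, then $M$ large, and choose a graph that is no worse than the ensemble average. The resulting sequence has vanishing BP erasure probability at $\e'$. This proves the first statement.

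At $R=1-\ell/r$ and $\Delta=\ell$, Theorem \ref{thm:main} gives $\e^{\rm opt}_{\rm MAP}\le\e^*(\ell,r)$. The regular coupled ensembles give $\e^{\rm opt}_{\rm BP}\ge\e^*(\ell,r)$, by the saturation theorem quoted in Section \ref{sec:prelim}. \qed

\end{document}
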